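# The Limits of Zero-Shot Weight Transfer by Row–Column Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The row–column (RC) ansatz of Chen et al. treats weight transfer as sampling neurons, with one sample shared by all layers that skip connections join. We determine how much the best sample can gain over a random one. We take the worst case over mean field ReLU networks with bounded weights, $L$ hidden layers and inputs in $[0,1]^d$, with $d$ and $L$ fixed. Without skip connections, reaching error $\varepsilon$ by selecting and reweighting neurons takes width $\Theta(\varepsilon^{-2(1-\theta^L)})$, where $\theta=3/(d+3)$. With any skip connection it takes width $\Theta(\varepsilon^{-2})$, so random sampling is optimal in $L^2$, even for $d=1$. Letting joined layers weight their neurons separately restores the first rate. We also find both exponents when the function in the RC ansatz is $\alpha$-Hölder with $\alpha\le 1/d$. The matching bounds have no logarithmic gaps.

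## 1 Introduction

Training a large network is expensive, so one would like to move trained weights to another width without further training. Chen, Kuang, Deng, Han, Bai and dos Reis [1] explain such transfers through mean field theory. Their RC ansatz writes each weight matrix as $w_{ij}=\phi(\mathcal R_i,\mathcal C_j)$, and their $\Gamma$ set groups the indices that must be sampled together. A transfer then draws one list of indices per group [1, Algorithm 1]. They propose random, group and function-based sampling, but give no error bounds.

We study two questions.

1. How much better than random sampling can any sampling rule be?
2. How does the answer depend on the $\Gamma$ set and on $\phi$?

**Example 1.1 (the 4-layer network of [1, Example 3.3]).** For $x\in[0,1]$ and $\psi=\max(\cdot,0)$, let

$$z^1_i=U_ix+B^1_i,\qquad z^2_i=\frac1N\sum_jW^2_{ij}\psi(z^1_j)+B^2_i,$$

$$z^3_i=\frac1N\sum_jW^3_{ij}\psi(z^2_j)+B^3_i+z^2_i,\qquad f=\frac1N\sum_iV_i\psi(z^3_i),$$

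with bounded weights. The skip term $z^2_i$ makes layers 2 and 3 share their sample.

In one dimension, careful quadrature usually beats Monte Carlo by a wide margin. Here it does not. For some weights, every shared sample with error $\varepsilon$ keeps $\Omega(\varepsilon^{-2})$ neurons. If the two layers may weight their neurons differently, the worst case drops to $\Theta(\varepsilon^{-37/32})$.

Our contributions, all for ReLU networks with bounded weights, fixed depth and fixed input dimension, are as follows.

1. **A skip connection makes random sampling optimal.** For every nonempty pattern of skip connections, sampling along the $\Gamma$ set needs width $\Omega(\varepsilon^{-2})$ in the worst case.
2. **The exact cost of depth.** Without shared samples, the $h$-th hidden layer from the output needs $\Theta(\varepsilon^{-2(1-\theta^h)})$ neurons in the worst case, with $\theta=3/(d+3)$. To our knowledge, this exponent was known only for networks with one hidden layer.
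3. **The exact gain from a regular ansatz.** We find both exponents for $\alpha$-Hölder $\phi$ with $\alpha\le1/d$. This includes Lipschitz $\phi$ in the one-dimensional setting analysed in [1].

The proofs of these results are in the Appendix (Section 6).

## 2 Related work

### 2.1 Model growth and model pruning

Growth by duplicating neurons preserves the function [2], so the difficult direction is towards fewer distinct neurons. With one hidden ReLU layer, this is the problem of approximating zonoids by zonotopes [3]. The optimal error with $M$ neurons is $M^{-1/2-3/(2d)}$. The lower bound is due to Bourgain, Lindenstrauss and Milman [4]. Matoušek [5] matched it for $d\ge4$, with equal weights, and Siegel [6] matched it in all dimensions. Our upper bound extends their partial colouring method to deep networks.

Wang, Wang and Ziyin [7] compress a fixed deep network with analytic activation to width polylogarithmic in $1/\varepsilon$. They work backwards from the output, as we do. They recompute the outgoing weights and leave ReLU open. Ferré et al. [8] prove a lower bound for a different task, extracting a target neuron from a random shallow network by pruning.

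### 2.2 Mean field neural networks

The RC ansatz is close to the neuronal embedding of Nguyen and Pham [9]. E and Wojtowytsch [10] and Z. Chen [11] study function spaces of wide multilayer networks. The closest deep result to ours is [11, Section 4.2], where independent sampling of each layer gives $L^2$ error $O(M^{-1/2})$. We show when a better choice of neurons improves this rate, and by how much.

## 3 Methodology

### 3.1 Samples, the $\Gamma$ set and the RC ansatz

Fix $d,L\ge1$ and a set $S$ of skip connections $(k,\ell)$ with $1\le k<\ell\le L$. Inputs lie in $X=[0,1]^d$.

**Definition 3.1 (sample).** A *sample* is a tuple $a=(a^1,\dots,a^L)$ of probability vectors on $[N]$. It defines

$$z^1_i=U_i\cdot x+B^1_i,\qquad z^\ell_i=\sum_jW^\ell_{ij}a^{\ell-1}_j\psi(z^{\ell-1}_j)+B^\ell_i+\sum_{k:(k,\ell)\in S}z^k_i,$$

$$f_a(x)=\sum_iV_ia^L_i\psi(z^L_i).$$

The original network $f$ is the case where every $a^\ell$ is uniform. We write $M_\ell(a)=|\operatorname{supp}a^\ell|$.

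The $\Gamma$ classes are the connected components of the graph $([L],S)$. A sample is *tied* if $a^\ell$ is the same for all $\ell$ in each class. Let $\ell^*$ be the last layer that receives a skip connection, with $\ell^*=0$ if $S=\emptyset$.

The empirical measures of the index lists in [1, Algorithm 1] form a tied sample, however the lists are chosen. A general sample is implemented by keeping the union of the supports in each class and multiplying each outgoing column by a scalar.

**Definition 3.2 (RC class).** Let $0\le\alpha\le1$. A network of any width belongs to $\mathcal N_\alpha(K)$ if its weights and biases are at most $K$ in absolute value, and each $W^\ell$ has labels $\mathcal R_i,\mathcal C_j\in[0,1]$ with

$$|W^\ell_{ij}-W^\ell_{i'j'}|\le K\big(|\mathcal R_i-\mathcal R_{i'}|^\alpha+|\mathcal C_j-\mathcal C_{j'}|^\alpha\big).$$

For $\alpha>0$, this is the RC ansatz with an $\alpha$-Hölder $\phi$. For $\alpha=0$, with $0^0=1$, only boundedness is required.

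### 3.2 Optimal rates for weight transfer

Set

$$\beta=\frac3{2d},\qquad \theta=\frac{(3-2d\alpha)_+}{d+3},\qquad e_h=\frac{2(1-\theta^h)}{1+2\min(\alpha,\beta)},\qquad e_\infty=\frac2{1+2\min(\alpha,\beta)}.$$

**Theorem 3.3 (lower bounds).** There are $K,c>0$, depending only on $d,L,\alpha$, such that the following hold for $0<\varepsilon<c$.

(a) If $\alpha\le1/d$, there is $f\in\mathcal N_\alpha(K)$ for which every sample with $\|f_a-f\|_{L^2(X)}\le\varepsilon$ satisfies
$$M_\ell(a)\ge c\,\varepsilon^{-e_{L-\ell+1}}\quad\text{for all }\ell.$$

(b) If $S\ne\emptyset$ and $\alpha\in[0,1]$, there is $f\in\mathcal N_\alpha(K)$ for which every tied sample with $\|f_a-f\|_{L^2(X)}\le\varepsilon$ satisfies
$$M_\ell(a)\ge c\,\varepsilon^{-2/(1+2\alpha)}\quad\text{for all }\ell\le\ell^*.$$

**Theorem 3.4 (upper bounds).** Let $\alpha\ne\beta$, $f\in\mathcal N_\alpha(K)$ and $0<\varepsilon<1$. With $C=C(d,L,\alpha,K)$, the error $\sup_X|f_a-f|\le\varepsilon$ is attained by

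(a) a sample with $M_\ell(a)\le C\varepsilon^{-e_{L-\ell+1}}$ for all $\ell$;

(b) a tied sample with these bounds for $\ell>\ell^*$, and with $M_\ell(a)\le C\varepsilon^{-e_\infty}$ for $\ell\le\ell^*$.

If $d\ge4$, each $a^\ell$ can be taken to be the empirical measure of a list whose length obeys the same bound.

For $\alpha\le1/d$ the theorems match in every layer, for both tied and general samples.

Both come from one recursion. Every neuron kept in layer $\ell+1$ imposes its own quadrature conditions on layer $\ell$, which leads to

$$M_\ell^{1/2+\beta}\asymp\varepsilon^{-1}M_{\ell+1}^{\beta-\alpha}.$$

Without ties, the recursion starts from the single output and runs $L$ times. A tie closes it into a loop, and the width is driven to the fixed point $\varepsilon^{-2/(1+2\alpha)}$. The main task in the lower bound is to stop errors in different layers from cancelling.

**Proposition 3.5 (random sampling).** Let $f\in\mathcal N_0(K)$, and draw $M$ independent uniform indices for each $\Gamma$ class. Then $\mathbb E|f_a(x)-f(x)|^2\le C(d,L,K)/M$ for all $x\in X$.

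**Corollary 3.6.** Let $K$ be a large enough constant. The worst-case $L^2$ error over $\mathcal N_0(K)$ of the best index lists of length at most $M$, one per $\Gamma$ class, is $o(M^{-1/2})$ if and only if every $\Gamma$ class is a single layer. Otherwise it is $\Theta(M^{-1/2})$.

This follows from the three results above. For $d\le3$, add unused input coordinates and apply Theorem 3.4 with $d=4$.

## 4 Examples

### 4.1 The one-dimensional architectures

For the architectures analysed in [1], with ReLU activation and biases, the worst-case width is $\Theta(\varepsilon^{-e})$ with the following exponents $e$.

| Architecture ($d=1$) | Bounded weights | Lipschitz $\phi$ |
|---|---|---|
| 2-layer ($L=1$) | $1/2$ | $1/2$ |
| 3-layer ($L=2$) | $7/8$ | $5/8$ |
| 5-layer ($L=4$) | $175/128$ | $85/128$ |
| Example 1.1, general samples | $37/32$ | $21/32$ |
| Example 1.1, tied samples | $2$ | $2/3$ |

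### 4.2 Transfer without sampling

A transfer that creates new neurons can beat every sampling rule by a power of $\varepsilon$.

**Proposition 4.1.** For $d=1$, every $f\in\mathcal N_0(K)$ is uniformly within $\varepsilon$ of a network with the same $L$ and $S$, weights $O(1)$ and width $O(\varepsilon^{-1/2})$.

*Proof.* By Lemma 6.2, $f'$ has bounded total variation. Let $n=\lceil\varepsilon^{-1/2}\rceil$. Cut $[0,1]$ into $O(n)$ intervals of length at most $1/n$, inside each of which $f'$ varies by at most $1/n$. Linear interpolation has error at most $n^{-2}$.

The interpolant is $f(0)\psi(1)+\sum_jc_j\psi(x-t_j)$ with $\sum|c_j|=O(1)$. Splitting large terms gives $O(n)$ first-layer neurons with coefficients $O(1/n)$. In each later layer, two blocks of $n$ fresh indices carry the positive and negative parts to the output. The blocks are disjoint, so the skip connections have no effect. ∎

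In Example 1.1, tied sampling can therefore need the fourth power of the width that suffices for a general transfer.

## 5 Conclusion

For bounded ReLU networks, the $\Gamma$ set decides whether a sampling rule can improve on the Monte Carlo rate. When it joins two layers, none can. Giving those layers separate weights is enough to recover the optimal sampling rate of a network without skips.

These are worst-case results, with constants that depend on $d$ and $L$. We do not show that training from a random initialisation reaches the hard networks. The lower bounds do not cover transfers that refit individual weights. For $\alpha>1/d$, we have not matched Theorem 3.4(a) by a lower bound.

## References

[1] X. Chen, W. Kuang, L. Deng, W. Han, B. Bai, G. dos Reis. A mean field ansatz for zero-shot weight transfer. arXiv:2408.08681.

[2] T. Chen, I. Goodfellow, J. Shlens. Net2Net: accelerating learning via knowledge transfer. ICLR 2016.

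[3] F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR 18, 2017.

[4] J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. Acta Math. 162, 1989.

[5] J. Matoušek. Improved upper bounds for approximation by zonotopes. Acta Math. 177, 1996.

[6] J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

[7] H.-Y. Wang, M. Wang, L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752.

[8] D. Ferré, F. Giroire, F. Mallmann-Trenn, E. Natale. Structured vs. unstructured pruning: an exponential gap. arXiv:2603.02234.

[9] P.-M. Nguyen, H. T. Pham. A rigorous framework for the mean field limit of multilayer neural networks. Math. Stat. Learn. 6, 2023.

[10] W. E, S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623.

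[11] Z. Chen. Neural Hilbert ladders: multi-layer neural networks in function space. JMLR 25, 2024.

[12] S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. SIAM J. Comput. 44, 2015.

[13] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory 10, 1974.

[14] V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. IMRN, 2015.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] J. W. Siegel, J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.

## 6 Appendix

### 6.1 Notation and tools

We write $|v|$ for the Euclidean norm. The constants $c,C>0$ may change from line to line. They depend only on $d,L,\alpha$, and in Section 6.2 also on $K$. "Bounded" means at most such a constant, and $\asymp$ means equal up to such constants.

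**Lemma 6.1 (Lovett–Meka [12]).** Let $y^0\in[-1,1]^n$. Let countably many $v_i\in\mathbb R^n$ and $\lambda_i\ge0$ satisfy $\sum_i\exp(-\lambda_i^2/16)\le n/16$. Then some $y\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$, and $|\langle y-y^0,v_i\rangle|\le\lambda_i|v_i|$ for all $i$.

The statement in [12] has finitely many vectors and coordinates arbitrarily close to $\pm1$. This form follows by compactness.

### 6.2 Sampling methods: the upper bounds

**Lemma 6.2.** For every sample, the functions $f_a$ and $\psi(z^\ell_i)$ are bounded on $X$ and have the form $P^+-P^-$, with $P^\pm$ convex and $C$-Lipschitz on $\mathbb R^d$.

*Proof.* Use induction on the layer. The property holds for bounded affine maps and is kept by linear combinations with bounded $\ell^1$ norm. It is kept by $\psi$ because $\psi(P^+-P^-)=\max(P^+,P^-)-P^-$. ∎

The next partition follows Dudley's method for convex bodies [13].

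**Lemma 6.3.** Let $g=(g_1,\dots,g_n)$ consist of functions as in Lemma 6.2. There are sets $\mathcal E_s\subset\mathbb R^n$, $s\ge0$, of at most $C2^{ds}$ vectors of norm at most $C\sqrt n\,2^{-3s/2}$, such that every $g(x)$, $x\in X$, equals $\sum_sv_s$ for some $v_s\in\operatorname{conv}\mathcal E_s$.

*Proof.* Fix subgradients $p_j^\pm(x)$ of $P_j^\pm$. Put $p_j=p_j^++p_j^-$ and $\Psi(x)=x+\frac1n\sum_jp_j(x)$. Since $\Psi$ is bounded, the preimages of the dyadic cubes of side $2^{-s}$ partition $X$ into at most $C2^{ds}$ cells. These partitions are nested.

For $x,y$ in one cell, let $\rho_j=\langle p_j(x)-p_j(y),x-y\rangle\ge0$. Then

$$|x-y|^2+\frac1n\sum_j\rho_j=\langle\Psi(x)-\Psi(y),x-y\rangle\le\sqrt d\,2^{-s}|x-y|.$$

Hence $|x-y|\le C2^{-s}$, $\rho_j\le C2^{-s}$ and $\sum_j\rho_j\le Cn4^{-s}$. So $\sum_j\rho_j^2\le Cn8^{-s}$.

Fix a point $y$ in each cell, and on that cell set

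$$g^s_j(x)=g_j(y)+\langle p_j^+(y)-p_j^-(y),x-y\rangle.$$

Convexity gives $|g_j(x)-g^s_j(x)|\le\rho_j$. Thus $g=\sum_{s\ge0}(g^s-g^{s-1})$, where $g^{-1}=0$, and the $s$-th term has norm at most $C\sqrt n\,2^{-3s/2}$.

On a cell of level $s$ that term is affine, so its values lie in a subspace of dimension at most $d+1$. Put into $\mathcal E_s$ an orthonormal basis of each such subspace, multiplied by $\pm C\sqrt n\,2^{-3s/2}$ with $C$ large enough. ∎

Let $\gamma=(\beta-\alpha)_+$.

**Lemma 6.4.** Let $a$ be a sample with $a^\ell=b$ for all $\ell$ in a nonempty set $G$. Let $m=1+\sum_{\ell>\min G}M_\ell(a)$. Take $J\subset\operatorname{supp}b$ with $|J|=n\ge32$. For each $j\in J$, take a closed interval in $[0,\infty)$ of length $\Delta$ containing $b_j$.

Then the $b_j$, $j\in J$, can be moved within their intervals, keeping their sum, so that at least half are endpoints. Making this change in all layers of $G$ gives a sample $a'$ with

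$$\sup_X|f_{a'}-f_a|\le C\Delta\,n^{1/2-\beta}m^\gamma.$$

*Proof.* Let $I_\ell=\bigcup_{k\ge\ell}\operatorname{supp}a^k$. For each $\ell\in G$, consider the rows $W^{\ell+1}_i$ with $i\in I_{\ell+1}$, or the single row $V$ if $\ell=L$. Restrict these at most $m$ rows to $J$.

*Decomposing the rows.* Let $\rho=\lceil\log_2m\rceil+1$. For $0\le r<\rho$, choose a representative row for each dyadic interval of length $2^{-r}$ that contains a label $\mathcal R_i$. Telescope through the representatives and end at the row itself. This writes each row as $\sum_{r=0}^\rho w_r$ with $w_r\in\mathcal W_r$. Here $|\mathcal W_r|\le2^r$, and the entries of vectors in $\mathcal W_r$ are $O(2^{-\alpha r})$.

*The constraints.* Apply Lemma 6.3 to $(\psi(z^\ell_j))_{j\in J}$, computed with $a$. Take all entrywise products of a vector in $\mathcal W_r$ and a vector in $\mathcal E_s$. Over all $\ell\in G$, there are at most $C2^{r+ds}$ of them, of norm at most $C\sqrt n\,2^{-\alpha r-3s/2}$.

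Put $\pi_r=(1+\rho-r)^{-2}$ if $\alpha<\beta$, and $\pi_r=(1+r)^{-2}$ if $\alpha>\beta$. Use the thresholds

$$\lambda_{rs}=\sqrt{32(\ln t_{rs})_+},\qquad t_{rs}=\frac{2^{r+ds}}{c_1n\pi_r}.$$

Their contribution to the sum in Lemma 6.1 is at most

$$Cc_1n\sum_r\pi_r\sum_s\min(t_{rs},t_{rs}^{-1})\le n/32$$

for a small constant $c_1$. Add the all-ones vector with threshold zero. Identify each interval with $[-1,1]$ and apply Lemma 6.1 to obtain $b'$.

*The error.* We have $2^{-3s/2}=(2^r/(c_1n\pi_r))^\beta t_{rs}^{-\beta}$ and $\sum_s\lambda_{rs}t_{rs}^{-\beta}\le C$. So for each of our rows $w$ and each $x$,

$$\Big|\sum_jw_j(b'_j-b_j)\psi(z^\ell_j)\Big|\le C\Delta n^{1/2-\beta}\sum_{r=0}^\rho2^{(\beta-\alpha)r}\pi_r^{-\beta}\le C\Delta n^{1/2-\beta}m^\gamma=:E.$$

Let $\delta_\ell$ be the largest change of $z^\ell_i(x)$ over $i\in I_\ell$ and $x\in X$. The sets $I_\ell$ decrease and contain the new supports. Therefore $\delta_1=0$ and $\delta_{\ell+1}\le K\delta_\ell+\sum_{k\le\ell}\delta_k+E$. The output changes by at most $K\delta_L+E\le CE$. ∎

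**Proof of Theorem 3.4.** Suppose $b$ has support size $n\ge64$. Apply Lemma 6.4 to the indices with $0<b_j\le8/n$, using the intervals $[0,8/n]$. There are at least $7n/8$ such indices, so at least $7n/16$ reach an endpoint. At most $n/8$ can equal $8/n$. The support therefore shrinks to at most $3n/4$, at a cost of

$$Cn^{-1/2-\beta}m^\gamma.\tag{6.1}$$

(a) Treat the layers in the order $L,\dots,1$. Shrink layer $\ell$ until its support size is at most $m_\ell=\lceil64\varepsilon^{-e_{L-\ell+1}}\rceil$. Throughout, $m\le Cm_{\ell+1}$, with $m_{L+1}=1$. The costs (6.1) sum geometrically to at most $Cm_\ell^{-1/2-\beta}m_{\ell+1}^\gamma$. This is at most $C\varepsilon$, since $e_0=0$ and $(\frac12+\beta)e_h=1+\gamma e_{h-1}$.

(b) Treat the layers $\ell>\ell^*$ as in (a), since each is a class by itself. Then repeatedly shrink a remaining class of largest support, until all have support size at most $\lceil64\varepsilon^{-e_\infty}\rceil$. Now $m\le Cn$, so (6.1) is at most $Cn^{-1/e_\infty}$. The total is again at most $C\varepsilon$.

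Finally let $d\ge4$, so that $\beta<1/2$. For each layer in (a), or class in (b), let $M$ be the integer bound just used. Apply Lemma 6.4 to the $n\le M$ indices with $Mb_j\notin\mathbb Z$, using the intervals between consecutive multiples of $1/M$. Each round at least halves $n$ and costs at most $CM^{-1}n^{1/2-\beta}m^\gamma$. The sum is at most $CM^{-1/2-\beta}m^\gamma\le C\varepsilon$.

When fewer than 32 indices remain, round them up or down, keeping the sum. This costs $C/M\le C\varepsilon$, because $e_1>1$. The result is the empirical measure of a list of length $M$. In all cases, replacing $\varepsilon$ by $\varepsilon/C$ finishes the proof. ∎

**Proof of Proposition 3.5.** We follow [11], allowing for ties. Fix $x$. Let $\delta_\ell$ be the root mean square change of $z^\ell$ at a given position of the list for layer $\ell$. By symmetry, it does not depend on the position.

Condition on one entry $i$ of the list for layer $\ell+1$. All but at most one of the entries $j$ for layer $\ell$ remain independent and uniform. Their average of the original values $W^{\ell+1}_{ij}\psi(z^\ell_j)$ thus has root mean square error at most $CM^{-1/2}$. Hence $\delta_1=0$ and $\delta_{\ell+1}\le K\delta_\ell+\sum_{k\le\ell}\delta_k+CM^{-1/2}$. The output is handled in the same way. ∎

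### 6.3 Test networks

For the lower bounds we use an idealised model in which neurons can be switched on and off by region. We then show that an ordinary network simulates it under every accurate sample.

Call a family of vectors $(v_i)$ *regular* if its entries are bounded and there are labels $\mathcal R_i\in[0,1]$ with $\|v_i-v_{i'}\|_\infty\le C|\mathcal R_i-\mathcal R_{i'}|^\alpha$. We use two facts.

- **(R1)** A union of boundedly many regular families is regular. Place their labels in separated subintervals.
- **(R2)** A bounded family with $O(n)$ distinct members, which differ entrywise by $O(n^{-\alpha})$, is regular. Space the labels equally.

A matrix with regular rows and regular columns satisfies the condition in Definition 3.2.

Let $L\ge2$ and let $q$ be bounded. For $m\in[q]$, let $D_m=[2m,2m+1]\times[0,1]^{d-1}$, with local coordinate $\xi\in[0,1]^d$. Put $D=\bigcup_mD_m$.

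**Definition 6.5 (test network).** A test network has finite sets $J_\ell$ of neurons, positive rational masses $u^\ell$ of total at most 3 per layer, matrices $H^\ell\in\mathbb R^{J_\ell\times J_{\ell-1}}$ for $\ell\ge2$, and bias functions $b^\ell_i$. We require the following.

- Each $b^1_i$ is affine on $\mathbb R^d$, with bounded coefficients.
- For $\ell\ge2$, on each cube $b^\ell_i$ is either affine (the neuron is *on*) or $-\infty$ (it is *off*).
- The columns of $H^\ell$ are regular. So are its rows, after the coefficients of $b^\ell_i$ are appended to row $i$, with zeros for cubes where it is off.

For weights $w^\ell\ge0$ and gains $\tau_\ell\ge0$, define on $D$

$$\zeta^1_i=b^1_i,\qquad\zeta^\ell_i=b^\ell_i+\sum_jH^\ell_{ij}w^{\ell-1}_j\psi(\zeta^{\ell-1}_j),\qquad g_{w,\tau}=\sum_{\ell=2}^L\tau_\ell\sum_iw^\ell_i\psi(\zeta^\ell_i).$$

Write $g$ for the case $w=u$, $\tau=1$.

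The test network is *linked* along $(k^*,\ell^*)\in S$ if three further conditions hold.

1. Layers $k^*$ and $\ell^*$ have the same neuron set and masses.
2. The rows of layer $\ell^*$ stay regular when the coefficients of $b^{k^*}_i$ are also appended.
3. If $k^*\ge2$, layer $k^*-1$ outputs zero for all $w$ wherever a neuron of layer $\ell^*$ is on.

**Lemma 6.6.** For every test network there is $f\in\mathcal N_\alpha(K)$, with $K$ bounded, that has the following property. Every sample with $\|f_a-f\|_{L^2(X)}\le\varepsilon\le1$ yields $w,\tau\ge0$ with

$$\sum_iw^\ell_i\le C,\qquad\tau_\ell\le C,\qquad|\operatorname{supp}w^\ell|\le M_\ell(a),\qquad\|g_{w,\tau}-g\|_{L^2(D)}\le C\varepsilon.$$

If the test network is linked and $a$ is tied, then $w^{k^*}=w^{\ell^*}$.

*Proof.* We work on a bounded box $X'=[0,C]\times[0,1]^{d-1}$. Rescaling $x_1$ at the end changes only constants.

*Step 1: neurons as blocks of indices.* We will add boundedly many auxiliary neurons, each of mass 1. Let $Q$ be a bounded integer that exceeds the total mass of all neurons. For a suitably divisible $N$, give a neuron of mass $u$ a block of $Nu/Q$ indices. The blocks are disjoint, even across layers. The one exception is the linked case, where neuron $i$ has the same block in layers $k^*$ and $\ell^*$.

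In its own layer, a block consists of copies of the neuron, with outgoing weights multiplied by $Q$. All other weights and biases are zero. A sample then weights the neuron by $w=Q\,a^\ell(\text{block})$. These weights total at most $Q$ in each layer, and the uniform sample gives $w=u$.

An index has preactivation zero before its own layer, and no outgoing weights after it. So the skip connections have just one effect. In the linked case they add $\mu z^{k^*}_i$ to $z^{\ell^*}_i$, where $\mu\le2^L$ counts the increasing paths from $k^*$ to $\ell^*$ in $S$.

*Step 2: auxiliary neurons.* For $m\in[q+1]$, consider the affine functions

$$x_1-2m,\qquad x_1-2m+1,\qquad x_1-2m+x_r\quad(2\le r\le d).\tag{6.2}$$

On $X'$ they are nonpositive for $x_1\le2m-1$ and nonnegative for $x_1\ge2m$. They form a basis of the affine functions. Let $D_\infty=X'\cap\{x_1\ge2q+2\}$. Any function that is affine on each of $D_1,\dots,D_q,D_\infty$ therefore agrees there with a linear combination of the $\psi(\lambda)$, with $\lambda$ as in (6.2). The combination depends linearly on the function.

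We add three kinds of chains. A chain has one neuron per layer and passes on a nonnegative signal. Under a sample, it multiplies the signal by the product of its neurons' weights. This gain lies in $[0,Q^L]$ and equals 1 in the original network.

- *Wires.* For each $\lambda$ in (6.2) and each $\ell\ge2$, a chain through layers $1,\dots,\ell-1$ delivers $\psi(\lambda)$ to layer $\ell$. Number the wires by $\nu=1,2,\dots$, with functions $\lambda_\nu$ and gains $\kappa_\nu$.
- *Readouts.* For $2\le\ell<L$, a chain carries $\sum_{i\in J_\ell}w^\ell_i\psi(z^\ell_i)$ to the output, with gain $\tau_\ell$. Layer $L$ feeds the output directly, so $\tau_L=1$.
- *Detectors.* Wire $\nu$ also feeds a neuron with bias $-t_\nu$, which starts a chain with gain $\rho_\nu$ and output weight $Z$. This adds $Z\rho_\nu\psi(\kappa_\nu\lambda_\nu-t_\nu)$ to the output.

Choose the numbers $t_\nu$ and unit cubes $E_\nu\subset[2q+2,\infty)\times[0,1]^{d-1}$ successively, so that

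$$t_\nu>Q^L\psi(\lambda_\nu)\ \text{ on }D\cup E_1\cup\dots\cup E_{\nu-1},\qquad\lambda_\nu\ge2t_\nu\ \text{ on }E_\nu.$$

Let $X'$ contain all these cubes. We fix $Z$ in Step 4.

*Step 3: biases.* Declare all test neurons in layers $\ell\ge2$ off on $D_\infty$. Replace $-\infty$ by a constant $-\Lambda$, and supply the resulting piecewise affine biases $\tilde b^\ell_i$ through the wires. In the linked case, supply $\tilde b^{\ell^*}_i-\mu\tilde b^{k^*}_i$ to layer $\ell^*$ instead, where $\tilde b^1_i=b^1_i$.

The sums $\sum_jH^\ell_{ij}w^{\ell-1}_j\psi(\zeta^{\ell-1}_j)$ are bounded on $D\cup D_\infty$, uniformly over samples. Let $\Lambda-1$ exceed $1+2^L$ times this bound.

Suppose all $\kappa_\nu=1$. By induction on the layer, the test neurons output $\psi(\zeta^\ell_i)$ on $D\cup D_\infty$, and those that are off have preactivation at most $-1$. In the linked case, the uncancelled part of the skip term vanishes wherever layer $\ell^*$ is on, by condition 3. For general gains and the same $w$, the test preactivations change by at most $C\max_\nu|\kappa_\nu-1|$.

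*Step 4: an accurate sample has accurate wires.* Put $\eta_\nu=|\kappa_\nu-1|+|\rho_\nu-1|$. We claim that

$$\|\rho_\nu\psi(\kappa_\nu\lambda_\nu-t_\nu)-\psi(\lambda_\nu-t_\nu)\|_{L^2(E_\nu)}\ge c\eta_\nu.$$

If $\kappa_\nu\ge1/2$, the difference equals $(\rho_\nu\kappa_\nu-1)\lambda_\nu-(\rho_\nu-1)t_\nu$. The claim follows because $\lambda_\nu$ and $1$ are linearly independent. If $\kappa_\nu\le1/2$, the difference cannot vanish identically: both terms would be positive and affine, forcing $\kappa_\nu=\rho_\nu=1$. Compactness of the range of gains then gives the claim.

Let $Y$ be the largest contribution of the test neurons to $f_a$ on $D_\infty$. Their contribution to $f$ there is zero. Later detectors vanish on $E_\nu$, so

$$cZ\eta_\nu\le C\varepsilon+Y+CZ\sum_{\nu'<\nu}\eta_{\nu'}.$$

Induction on $\nu$ gives

$$\max_\nu\eta_\nu\le C(\varepsilon+Y)/Z,\tag{6.3}$$

with $C$ independent of $Z$. Also $Y\le C$, independently of $Z$. Fix $Z$ so large that (6.3) makes the change in Step 3 smaller than 1. Neurons that are off then stay off, so $Y=0$. Now (6.3) gives $\max_\nu\eta_\nu\le C\varepsilon$.

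All detectors vanish on $D$. Hence $f=g$ and $|f_a-g_{w,\tau}|\le C\varepsilon$ on $D$, which proves the error bound.

*Step 5: the RC condition.* Split the test rows by their on/off pattern. Within a part, a row of $W^\ell$ consists of the row of $H^\ell$, scaled and with entries repeated, and of bounded affine functions of the bias coefficients. These rows are regular. A test column consists of a column of $H^\ell$, treated likewise, and constant entries. There are boundedly many other distinct rows and columns. Apply (R1). ∎

### 6.4 Neurons that detect errors

Call $y\in[0,\infty)^m$ *$\pi$-spread* if $y_i\ge\pi/m$ for all but at most $m/32$ indices. Counting small coordinates shows that

$$\Big|y-\frac\pi m\mathbf 1\Big|\le\frac{\pi}{12\sqrt m}\quad\Longrightarrow\quad y\text{ is }\tfrac\pi2\text{-spread}.\tag{6.4}$$

The next lemma is a one-sided form of Kashin's embedding of $\ell^2$ in $\ell^1$. Its proof is the small-ball method of [14].

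**Lemma 6.7.** There is an absolute $c_0>0$ such that, for $1\le r\le c_0m$, some $A\in\{\pm1\}^{m\times r}$ satisfies $\frac1m\sum_i|\langle A_i,\mathbf 1\rangle|\le4\sqrt r$ and

$$\sum_iy_i\,\psi(\langle A_i,v\rangle)\ge\frac\pi{64}|v|\quad\text{for all }v\in\mathbb R^r\text{ and all }\pi\text{-spread }y.$$

*Proof.* Choose independent uniform signs. The first property has probability at least $3/4$, by Markov's inequality.

Since $\mathbb E\langle A_i,v\rangle^4\le3|v|^4$, the Paley–Zygmund inequality and symmetry give $\mathbb P(\langle A_i,v\rangle\ge|v|/2)\ge3/32$. Over all half-spaces of $\mathbb R^r$, the expected largest gap between empirical frequency and probability is at most $C\sqrt{r/m}$, with $C$ absolute [15, Theorem 8.3.23].

So for small $c_0$, with probability at least $3/4$, every $v$ has at least $m/16$ rows with $\langle A_i,v\rangle\ge|v|/2$. At least $m/32$ of these rows have $y_i\ge\pi/m$. ∎

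### 6.5 Skip connections: proof of Theorem 3.3(b)

Fix $(k^*,\ell^*)\in S$. We use groups of neurons of growing size. Group $t$ in one layer checks group $t+1$ in the layer below, and the tie carries the conclusion back to layer $\ell^*$.

**Construction.** Let $k_0=\lceil16/c_0\rceil$ and $T\ge1$. Layers above $\ell^*$ have no test neurons. Every layer $\ell\le\ell^*$ consists of the groups

$$J^{(t)}=\{t\}\times[k_0]\times[16^t],\qquad n_t=|J^{(t)}|=k_016^t,\qquad0\le t\le T.$$

Group $t$ has total mass $\pi_t$, shared equally, where $\pi_0=1$ and $\pi_t=2^{t-T}$ for $t\ge1$. The total mass is at most 3, and

$$\pi_t\pi_{t+1}n_{t+1}^{-1/2}\ge\tfrac12n_T^{-1/2}\qquad(0\le t<T).\tag{6.5}$$

Let $A^t$ be the $n_t\times16^{t+1}$ matrix from Lemma 6.7. In layers $2,\dots,\ell^*$, set

$$H_{i,(t+1,p,s)}=n_T^{-\alpha}A^t_{is}\qquad(i\in J^{(t)},\ t<T),$$

and set all other entries to zero.

For each $\ell<\ell^*$, reserve a run of $k_0$ consecutive cubes, with run 1 leftmost. On a run, let $\varphi_p(x)=x^{(p)}-x_1$, where $x^{(p)}$ is the right end of its $p$-th cube. The functions $\psi(\varphi_p)$ are affine on each cube and linearly independent on the run. Assign the biases as follows.

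- On run $\ell$, neuron $j=(t,p,s)$ of layer $\ell$ has bias $\varphi_p$. For $\ell=1$ this defines the bias everywhere, and it is negative on all later cubes.
- On run $\ell$, neuron $i$ of layer $\ell+1$ has bias $-\sum_{j=(t,p,s)}H_{ij}u_j\psi(\varphi_p)$.
- For $2\le\ell<\ell^*$, add a translated copy of run $\ell$ on which only layer $\ell$ is on, with translated biases.
- For $2\le\ell\le\ell^*$ and $i\in J^{(0)}$, add a private cube on which neuron $i$ of layer $\ell$ has bias 1.

Everything else is off.

To check regularity, single out the neurons of $J^{(0)}$ and split the rest by $p$. Each part has at most $2n_T$ neurons, whose data differ by $O(n_T^{-\alpha})$. So (R1) and (R2) apply, also with $b_i^{k^*}$ appended. Wherever layer $\ell^*$ is on, the layers below $\ell^*-1$ output zero. The test network is therefore linked.

**Analysis.** Let $f$ come from Lemma 6.6, and let $w,\tau$ come from a tied sample with small error $\varepsilon$.

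The private cubes give $|\tau_\ell w^\ell_i-1/k_0|\le C\varepsilon$ for $i\in J^{(0)}$ and $2\le\ell\le\ell^*$. Hence $\tau_\ell w^\ell$ is $\frac12$-spread on $J^{(0)}$. Since $w^\ell_i\le C$, we also get $\tau_\ell\ge c_2$ for a constant $c_2\in(0,1]$.

On run $\ell$, layer $\ell+1$ contributes

$$\mathcal T_\ell=n_T^{-\alpha}\sum_{t<T}\sum_{i\in J^{(t)}}\tau_{\ell+1}w^{\ell+1}_i\psi(\langle A^t_i,F^t\rangle),\qquad F^t_s=\sum_p(w^\ell-u)_{(t+1,p,s)}\psi(\varphi_p).$$

This vanishes for $w=u$. For $\ell=1$ it is the whole output. For $\ell\ge2$ it is the difference between the outputs on the run and on its copy. In both cases $\|\mathcal T_\ell\|_{L^2}\le C\varepsilon$.

We show by induction on $t$ that $\tau_\ell w^\ell$ is $(c_2\pi_t/2)$-spread on $J^{(t)}$ for all $2\le\ell\le\ell^*$. The case $t=0$ is done. Assume the claim for some $t<T$, and let $1\le\ell<\ell^*$.

All terms of $\mathcal T_\ell$ are nonnegative, so Lemma 6.7 gives $\mathcal T_\ell\ge c\pi_tn_T^{-\alpha}|F^t|$ pointwise. Linear independence of the $k_0$ functions $\psi(\varphi_p)$ then gives

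$$\big|(w^\ell-u)|_{J^{(t+1)}}\big|\le C\varepsilon n_T^\alpha/\pi_t,$$

with $C$ independent of $t$ and $T$.

Suppose $\varepsilon\le c_3n_T^{-1/2-\alpha}$ for a small constant $c_3$. By (6.5), the right side is at most $\pi_{t+1}/(12\sqrt{n_{t+1}})$. By (6.4), $w^\ell$ is $(\pi_{t+1}/2)$-spread on $J^{(t+1)}$ for every $\ell<\ell^*$. The tie $w^{\ell^*}=w^{k^*}$ gives the same for $\ell^*$. Since $\tau_\ell\ge c_2$, the induction closes.

The last step shows that $M_\ell(a)\ge31n_T/32$ for every $\ell\le\ell^*$. Take the largest $T$ with $\varepsilon\le c_3n_T^{-1/2-\alpha}$. Then $n_T\ge c\varepsilon^{-2/(1+2\alpha)}$. ∎

### 6.6 Depth: proof of Theorem 3.3(a)

We need many stably independent ridge functions. Nearly orthogonal ridge functions of this kind were used by Siegel and Xu [16], following Makovoz.

**Lemma 6.8.** For each $k=3h^d$ with $h\in\mathbb N$, there are $k$ functions $\lambda_p(\xi)=t_p-\xi_1-\omega_p\cdot\xi'$, where $\xi'=(\xi_2,\dots,\xi_d)$, with the following properties.

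(i) The points $(t_p,\omega_p)\in[0,1]^d$ are $ck^{-1/d}$-separated, and $t_p-\omega_p\cdot\xi'\in[\frac5{12},\frac34]$ for $\xi'\in[0,1]^{d-1}$.

(ii) $\|\sum_py_p\psi(\lambda_p)\|_{L^2([0,1]^d)}\ge ck^{-\beta}|y|$ for all $y\in\mathbb R^k$.

(iii) Some $\eta_p\in\{\pm1,\pm2\}$ satisfy $\|\sum_p\eta_p\psi(\lambda_p)\|_{L^2([0,1]^d)}\le Ck^{1/2-\beta}$.

*Proof.* Let $G\ge1$ be a large constant and $\delta=1/(12dGh)$. Take all pairs

$$t\in\tfrac12+\delta\{0,\dots,3h-1\},\qquad\omega\in G\delta\{0,\dots,h-1\}^{d-1}.$$

Then (i) holds, and $\delta^{3/2}\asymp k^{-\beta}$.

For (ii), let $\varphi$ be the $(d+1)$-th derivative of a smooth bump supported in $(-\frac12,\frac12)$. For $F=\sum_py_p\psi(\lambda_p)$, two integrations by parts give

$$\tilde F(\xi):=\int F(\xi_1+s,\xi')\,\delta^{-2}\varphi''(s/\delta)\,ds=\sum_py_p\varphi(\lambda_p(\xi)/\delta).$$

By (i), $\tilde F$ is supported in $\delta\le\xi_1\le1-\delta$. Hence $\|\tilde F\|_{L^2}\le C\delta^{-1}\|F\|_{L^2}$ on the unit cube.

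Let $\chi$ be a fixed smooth probability density with compact support in $(0,1)^{d-1}$; omit it if $d=1$. Let $\Phi(y)=\int\varphi(s+y)\varphi(s)\,ds$. Write $(\lambda_p-\lambda_{p'})/\delta=j-G\nu\cdot\xi'$, with $j\in\mathbb Z$ and $\nu\in\mathbb Z^{d-1}$. The Gram matrix of the $\varphi(\lambda_p/\delta)$, with weight $\chi(\xi')$, has entries

$$\delta\int\Phi(j-G\nu\cdot\xi')\,\chi(\xi')\,d\xi'.$$

The diagonal entries equal $\delta\Phi(0)>0$. Entries with $\nu=0$ and $j\ne0$ vanish.

For $\nu\ne0$, integrating by parts $d+1$ times in direction $\nu$ bounds the entry by $C\delta(G|\nu|)^{-d-1}$. It vanishes for all but $CG|\nu|$ values of $j$. These constants do not depend on $G$. The off-diagonal absolute row sums are thus at most $C\delta G^{-d}\sum_{\nu\ne0}|\nu|^{-d}$, which is below $\delta\Phi(0)/2$ for large $G$. So $\|\tilde F\|_{L^2}^2\ge c\delta|y|^2$, and (ii) follows.

For (iii), split the values of $t$ into consecutive triples for each $\omega$, and give each triple the coefficients $\pm(1,-2,1)$. A triple sums to a function of size at most $\delta$, supported on a set of volume $2\delta$. With independent random signs, the expected squared norm of the total is at most $k\delta^3$. ∎

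If $L=1$, take $f=\frac1k\sum_p\psi(\lambda_p)$. By (ii), a sample with support size at most $k/2$ has error at least $ck^{-1/2-\beta}$, which is the claim. Now let $L\ge2$ and $\alpha\le1/d$.

**Sizes.** Let $\sigma>0$ be small. Set $n_{L+1}=r_L=1$, and $r_\ell=\lfloor c_0n_{\ell+1}\rfloor$ for $\ell<L$. Going down from $\ell=L$, choose $k_\ell$ of the form $3h^d$ with $k_\ell^{-1/2-\beta}\asymp\sigma n_{\ell+1}^{1/2+\alpha}$, and put $n_\ell=k_\ell r_\ell$. By induction,

$$n_\ell\asymp\sigma^{-e_{L-\ell+1}},\qquad n_{\ell+1}^{-\alpha}k_\ell^{-\beta}n_\ell^{-1/2}\asymp\sigma.\tag{6.6}$$

The choice is possible because $\sigma n_{\ell+1}^{1/2+\alpha}\asymp\sigma^{\theta^{L-\ell}}$ is small.

**Construction.** Layer $\ell$ has neurons $(p,s)\in[k_\ell]\times[r_\ell]$, each of mass $1/n_\ell$. It uses the functions $\lambda_p$ of Lemma 6.8 with $k=k_\ell$. There are $q=2L-1$ cubes.

- In layer 1, the bias of $(p,s)$ is $\lambda_p$ in the local coordinate of $D_2$. By (i), it is at least 1 on $D_1$ and negative on $D_3,D_4,\dots$.
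- In layer $\ell\ge2$, the bias of $(p,s)$ is zero on $D_{2\ell-2}$. It is $\lambda_p(\xi)$ on $D_{2\ell-1}$, and also on $D_{2\ell}$ if $\ell<L$. Elsewhere the neuron is off.
- Layer 2 has one more neuron, denoted $*$, of mass 1. It has bias zero on $D_1$ and is off elsewhere. Its row in $H^2$ is all ones, and its column in $H^3$, if $L\ge3$, is zero.

For $\ell<L$, let $A$ be the $n_{\ell+1}\times r_\ell$ matrix from Lemma 6.7. Set

$$H^2_{i,(p,s)}=n_2^{-\alpha}\eta_pA_{is},\qquad H^{\ell+1}_{i,(p,s)}=n_{\ell+1}^{-\alpha}\Big(A_{is}-\frac1{r_\ell}\sum_{s'}A_{is'}\Big)\quad(\ell\ge2).$$

The neuron $*$ does not affect regularity, by (R1). The matrix $H^{\ell+1}$ has $O(n_{\ell+1})$ distinct columns, so they are regular by (R2).

For the rows of layer $\ell$, take a $1/d$-Hölder surjection $[0,\frac12]\to[0,1]^d$, such as a Peano curve. Let $\mathcal R_p$ be a preimage of $(t_p,\omega_p)$. By (i), these preimages are $c_4/k_\ell$-separated for a constant $c_4\le1$. Give $(p,s)$ the label $\mathcal R_p+c_4s/(2n_\ell)$.

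All labels are $c/n_\ell$-separated, which handles the entries of $H^\ell$. For $p\ne p'$, the labels differ by at least $|\mathcal R_p-\mathcal R_{p'}|/2$. This handles the biases, because $\alpha\le1/d$.

**Layers $\ell\ge2$.** Let $f,w,\tau$ come from Lemma 6.6, for a sample with error $\varepsilon=c_5\sigma$. Here $c_5$ is a small constant. We omit the coordinate $*$ from $w^2$ and $u^2$. We show by downward induction that $\tau_\ell w^\ell$ is $\frac12$-spread.

Let $\Pi$ be the orthogonal projection that averages over $s$. On $D_{2\ell-1}$ only layer $\ell$ is active, and

$$g_{w,\tau}-g=\sum_p\Big(\tau_\ell\sum_sw^\ell_{ps}-\frac1{k_\ell}\Big)\psi(\lambda_p).$$

So (ii) gives

$$|\tau_\ell\Pi w^\ell-u^\ell|\le C\varepsilon k_\ell^\beta.\tag{6.7}$$

For $\ell<L$, the output on $D_{2\ell}$ exceeds the output on $D_{2\ell-1}$, in local coordinates, by

$$\mathcal T=n_{\ell+1}^{-\alpha}\sum_i\tau_{\ell+1}w^{\ell+1}_i\psi(\langle A_i,F\rangle),\qquad F_s=\sum_p(w^\ell-\Pi w^\ell)_{ps}\psi(\lambda_p).\tag{6.8}$$

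This vanishes for $w=u$, so $\|\mathcal T\|_{L^2}\le C\varepsilon$. The induction hypothesis and Lemma 6.7 give $\mathcal T\ge cn_{\ell+1}^{-\alpha}|F|$ pointwise. Applying (ii) to each $F_s$ yields

$$|w^\ell-\Pi w^\ell|\le C\varepsilon n_{\ell+1}^\alpha k_\ell^\beta.$$

This also holds for $\ell=L$, where $\Pi$ is the identity. With (6.6), (6.7) and $\tau_\ell\le C$, it gives

$$|\tau_\ell w^\ell-u^\ell|\le Cc_5n_\ell^{-1/2}.$$

For small $c_5$, (6.4) completes the induction. In particular, $M_\ell(a)\ge31n_\ell/32$ for $\ell\ge2$.

**Layer 1.** On $D_1$ we have $g\ge1$ and $g_{w,\tau}\le C\sum_jw^1_j$. Hence $\sum_jw^1_j\ge c$ for small $\varepsilon$.

On $D_2$, the output is the function $\mathcal T$ of (6.8) with $\ell=1$ and $F_s=\sum_p\eta_pw^1_{ps}\psi(\lambda_p)$. For $w=u$, we have $F=n_1^{-1}\big(\sum_p\eta_p\psi(\lambda_p)\big)\mathbf 1$. Lemma 6.7, (iii) and (6.6) give

$$\|g\|_{L^2(D_2)}\le Cn_2^{-\alpha}\sqrt{r_1}\,n_1^{-1}k_1^{1/2-\beta}\le C\sigma.$$

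Since $\tau_2w^2$ is $\frac12$-spread, Lemma 6.7 and (ii) give

$$cn_2^{-\alpha}k_1^{-\beta}|w^1|\le\|g_{w,\tau}\|_{L^2(D_2)}\le C\sigma.$$

By (6.6), $|w^1|\le Cn_1^{-1/2}$. The Cauchy–Schwarz inequality now gives

$$M_1(a)\ge\frac{(\sum_jw^1_j)^2}{|w^1|^2}\ge cn_1.$$

Thus $M_\ell(a)\ge cn_\ell\ge c\varepsilon^{-e_{L-\ell+1}}$ in every layer. ∎
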